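\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\ppi}{\boldsymbol\pi}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathcal C}

\begin{document}

\title{\Large Error Bounds for Maximum Score Rank Aggregation:\\ An Elementary Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Chen showed that their maximum score estimator ranks $n$ items with a modified Kendall's tau error of $O_p(L_{\max}n\log n)$ when heterogeneous raters each score at most $L_{\max}$ items. Their proof decomposes and decouples a U-empirical process. We prove the theorem under the same assumptions in less than a page, using only Markov's inequality, H\"older's inequality and a union bound. The key observation is that the pairwise comparisons fall into $L_{\max}$ groups, each made up of independent variables. The resulting bound has an explicit constant and an exponential tail, and it holds for every sample size and every design. As a complement, a short two-point argument strengthens their minimax lower bound and shows that the factor $L_{\max}$ is necessary.
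\end{abstract}

{\small\noindent\textbf{Keywords:} Rank aggregation, multi-way comparison, Kendall's tau, weak stochastic transitivity, H\"older's inequality, minimax lower bound}

\section{Introduction}

In surveys and competitions, a ranking of many items often has to be assembled from judgments that each cover only a few of them. The classical approach fits a parametric model, such as that of Thurstone \cite{Thurstone} or Bradley and Terry \cite{BT}. The noisy sorting literature \cite{BM,MWR} assumes much less, namely that the better item of a pair wins with probability above one half by some margin. That literature concerns independent comparisons of two items at a time.

Zhang and Chen \cite{ZC} extended this approach to raters who score several items at once, each with their own score distributions. Their estimator, called MASTER, is the ranking that agrees with the most within-rater comparisons. Their main result \cite[Theorem~2.1]{ZC} bounds its error by $O_p(L_{\max}n\log n)$ for an arbitrary fixed design. The difficulty is that two comparisons sharing a score are dependent. To handle this, they split the centered objective into a linear part and a degenerate U-statistic. They bound the first by Bernstein's inequality, and the second by a decoupling theorem followed by a further Bernstein-type estimate. They then stratify the rankings by the number of misordered comparisons. We know of no other proof of the theorem.

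This paper gives a proof that needs none of these steps. We show directly that a fixed ranking with error $x$ scores at least as well as the true ranking with probability at most $\exp\{-x/(4L_{\max})\}$. There are $n!$ rankings, and the theorem follows.

The ingredients are classical. Writing a dependent sum as a few sums of independent terms is due to Hoeffding \cite[Section~5]{Hoeffding}. Janson \cite{Janson} developed the method through graph colorings, and his argument is the closest to ours. The product inequality that we derive from H\"older's inequality is a simple instance of those in \cite{Finner,PRW}; see \cite{GLSS} for related tail bounds. In ranking, Hoeffding's device appears in \cite{CLV}, and round-robin partitions of multi-way comparisons have been used under a parametric model in \cite{NOTX}. A union bound over permutations is also standard in noisy sorting \cite{BM,MWR}. We claim no new concentration inequality. Our point is that this elementary method produces the loss function of \cite{ZC} as its exponent, so that nothing further is needed.

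Our contributions are thus twofold. The main one is a self-contained proof of the upper bound of \cite{ZC}, in a finite-sample form that also covers approximate maximizers. The second, which the first does not use, is a short proof of a minimax lower bound. It avoids the packing estimates and Fano's lemma used for \cite[Theorem~2.2]{ZC}, and it extends the near optimality of MASTER to comparison sizes that grow with $n$.

Throughout, $[n]=\{1,\dots,n\}$ with $n\ge2$, and $S_n$ is the set of permutations of $[n]$. For $\ppi\in S_n$, the entry $\pi_i$ is the rank of item $i$, and larger is better. We set $\sgn(0)=0$. The symbols $\gtrsim$ and $\asymp$ hide universal positive constants.

Section~\ref{sec:results} recalls the estimator and states the two bounds. Section~\ref{sec:disc} comments on the scope of the argument. Complete proofs are in the Appendix.

\section{Method and Results}\label{sec:results}

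\subsection{The MASTER method}

Each rater $k\in[p]$ assigns real scores $y_{ik}$ to the items $i$ of a set $\C_k\subseteq[n]$, with ties allowed. Let $L_k=|\C_k|$ and $L_{\max}=\max_kL_k$. Raters with fewer than two items play no role, so we take $L_k\ge2$. The design $(\C_1,\dots,\C_p)$ is fixed unless stated otherwise.

A \emph{comparison} is a triple $e=(i,j,k)$ with $i<j$ and $i,j\in\C_k$. Its outcome is $z_e=\sgn(y_{jk}-y_{ik})$. The estimator of \cite{ZC} is
\[
\widehat\ppi\in\argmax_{\ppi\in S_n}L(\ppi),\qquad
L(\ppi)=\sum_{e=(i,j,k)}z_e\,1_{\{\pi_i<\pi_j\}},
\]
where the sum runs over all comparisons.

\subsection{Theoretical properties of MASTER}

We work under the extended weak stochastic transitivity condition of \cite[Assumption~2.1]{ZC}.

\begin{assumption}\label{ass}
The scores $y_{ik}$, $i\in\C_k$, $k\in[p]$, are independent. For some $\ppi^*\in S_n$ and every rater $k$, we have $\Pr(y_{ik}<y_{jk})>\Pr(y_{jk}<y_{ik})$ whenever $\pi_i^*<\pi_j^*$.
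\end{assumption}

The probability gap of a comparison is $q_e=|\E z_e|\in(0,1]$. Let $A(\ppi)$ be the set of comparisons $(i,j,k)$ such that $\ppi$ and $\ppi^*$ order $i$ and $j$ differently. The modified Kendall's tau distance of \cite{ZC} is
\[
\tau_m(\ppi,\ppi^*)=\frac{\mu(\ppi)^2}{t(\ppi)},\qquad\text{where}\quad
\mu(\ppi)=\sum_{e\in A(\ppi)}q_e,\quad t(\ppi)=|A(\ppi)|,
\]
with $0/0=0$.

The idea behind the upper bound is as follows. The difference $L(\ppi^*)-L(\ppi)$ has mean $\mu(\ppi)$ and is a sum of $t(\ppi)$ bounded terms. Were these terms independent, the chance of a nonpositive sum would be exponentially small in $\mu(\ppi)^2/t(\ppi)$, which is the loss itself. They are not independent, but, like the games of a round-robin tournament, they can be scheduled in $L_{\max}$ rounds so that no score is used twice in a round. This costs only a factor $L_{\max}$ in the exponent.

\begin{theorem}\label{thm:upper}
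Under Assumption~\ref{ass}, every fixed $\ppi\in S_n$ satisfies
\begin{equation}\label{eq:one}
\Pr\{L(\ppi)\ge L(\ppi^*)\}\le\exp\Big\{-\frac{\tau_m(\ppi,\ppi^*)}{4L_{\max}}\Big\}.
\end{equation}
Consequently, for every $u>0$, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:all}
\tau_m(\ppi,\ppi^*)\le4L_{\max}(\log n!+u)\quad\text{for all $\ppi\in S_n$ with }L(\ppi)\ge L(\ppi^*).
\end{equation}
In particular, $\tau_m(\widehat\ppi,\ppi^*)=O_p(L_{\max}n\log n)$.
\end{theorem}

\begin{remark}[Connection with the original statement]
The last assertion is \cite[Theorem~2.1]{ZC}. It holds however $n$, the design and the score distributions vary with $p$. Since \eqref{eq:all} is uniform in $\ppi$, the same rate holds for any estimator $\widetilde\ppi$ with $\Pr\{L(\widetilde\ppi)\ge L(\ppi^*)\}\to1$, which is \cite[Proposition~2.3]{ZC}. Integrating the tail in \eqref{eq:all} also gives the risk bound
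\begin{equation}\label{eq:risk}
\E\,\tau_m(\widehat\ppi,\ppi^*)\le4L_{\max}(\log n!+1).
\end{equation}
By conditioning, \eqref{eq:all} and \eqref{eq:risk} apply to random designs, provided that Assumption~\ref{ass} holds given the design.
\end{remark}

\begin{remark}[Connection with bounded differences]
Our proof of \eqref{eq:one} cites no concentration result. A reader willing to use McDiarmid's inequality \cite{McDiarmid} can argue as follows instead. That inequality states that if a function $f$ of independent variables changes by at most $c_a$ when the $a$th variable alone is changed, then $\Pr(f\le\E f-v)\le\exp(-2v^2/\sum_ac_a^2)$ for $v>0$. Take $f=L(\ppi^*)-L(\ppi)$ and $v=\mu(\ppi)$. If $y_{ik}$ enters $b_{ik}$ comparisons of $A(\ppi)$, we may take $c_{ik}=2b_{ik}$. Since $b_{ik}\le L_{\max}$ and $\sum b_{ik}=2t(\ppi)$, we get $\sum c_{ik}^2\le8L_{\max}t(\ppi)$, which gives \eqref{eq:one}.
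\end{remark}

We next consider lower bounds. Let $\C_1,\dots,\C_p$ now be independent random sets of fixed sizes $L_1,\dots,L_p$, which includes every fixed design as a special case. Define
\[
T=\sum_{k=1}^p\binom{L_k}{2},\qquad d=\max_{i\in[n]}\sum_{k=1}^p\Pr(i\in\C_k).
\]
These are the number of comparisons and the largest expected number of raters of an item.

\begin{theorem}\label{thm:lower}
For any such design, and any estimator $\check\ppi\in S_n$ computed from the design and the scores, there is a distribution of the scores, independent of the design and satisfying Assumption~\ref{ass}, under which
\[
\E\,\tau_m(\check\ppi,\ppi^*)\ge\frac{T}{1152\,(1+d)}.
\]
\end{theorem}

\begin{remark}[Connection with the original lower bound]
The sampling scheme in \cite[Theorem~2.2]{ZC} satisfies $\Pr(\C_k=\C)\le\delta\binom{n}{L_k}^{-1}$ for some $\delta\ge1$, so that $d\le\delta\sum_kL_k/n$. As $T\ge\sum_kL_k^2/4$, Theorem~\ref{thm:lower} shows that the minimax risk $R$ satisfies
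\begin{equation}\label{eq:minimax}
R\gtrsim\min\Big\{\sum_kL_k^2,\ \frac n\delta\cdot\frac{\sum_kL_k^2}{\sum_kL_k}\Big\}.
\end{equation}
When $\sum_kL_k\le n$, this yields $R\gtrsim\sum_kL_k^2/\delta$, the second claim of that theorem. It also yields the first claim, $R\gtrsim n/(\delta^2\log n)$, whenever $T\gtrsim n/(\delta^2\log n)$, with no upper restriction on $T$. This lower restriction on $T$ is not stated in \cite{ZC}, but it is necessary because $\tau_m\le T$ always.
\end{remark}

\begin{remark}[Dependence on the comparison size]
Suppose that $\delta$ is bounded, $L_k\asymp L_{\max}$ for all $k$, and $\sum_kL_k\ge n$. Then \eqref{eq:minimax} gives $R\gtrsim L_{\max}n$. By \eqref{eq:risk}, MASTER is minimax optimal for $\tau_m$ up to a factor of order $\log n$, whether or not $L_{\max}$ is bounded.
\end{remark}

\section{Discussions}\label{sec:disc}

We have shown that the error bound for MASTER follows from one exponential moment calculation and a union bound. Dependence within raters enters only through the number of rounds needed to schedule the comparisons, and Theorem~\ref{thm:lower} shows that the resulting factor $L_{\max}$ cannot be avoided in general.

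Two questions are not addressed here. First, our upper bound retains the factor $\log n$ of \cite{ZC}, which comes from counting all $n!$ rankings. For uniformly sampled pairs, Mao, Weed and Rigollet \cite{MWR} obtain a rate without this factor through a finer study of the metric entropy of $S_n$. Second, our lower bound uses probability gaps that shrink as the data grow, as the model class of \cite{ZC} permits. It does not determine the minimax risk when the gaps are required to stay above a constant.

\appendix
\section{Proof of Theoretical Results}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $\ppi$, and write $A=A(\ppi)$, $t=t(\ppi)$, $\mu=\mu(\ppi)$ and $M=L_{\max}$. We may assume $t>0$, since \eqref{eq:one} is trivial otherwise. For $e=(i,j,k)$, let $x_e=z_e\sgn(\pi_j^*-\pi_i^*)$. Then $|x_e|\le1$, and $\E x_e=q_e$ by Assumption~\ref{ass}. Comparisons outside $A$ contribute equally to $L(\ppi^*)$ and $L(\ppi)$, so
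\[
L(\ppi^*)-L(\ppi)=\sum_{e\in A}x_e.
\]

Label the items of each $\C_k$ by $1,\dots,L_k$. For $r\in[M]$, let $A_r$ consist of those $(i,j,k)\in A$ for which the labels of $i$ and $j$ in $\C_k$ sum to $r$ modulo $M$. Given $r$ and $k$, either label determines the other. Hence no score enters two comparisons of $A_r$, and the variables $x_e$, $e\in A_r$, are independent.

Let $s=\mu/(2t)\in(0,1/2]$. Since $\exp(v)\le1+v+v^2$ for $|v|\le1$,
\[
\E\exp(-sx_e)\le1-sq_e+s^2\le\exp(s^2-sq_e).
\]
Markov's inequality, H\"older's inequality with $M$ equal exponents, and independence within each $A_r$ give, in turn,
\begin{align*}
\Pr\Big(\sum_{e\in A}x_e\le0\Big)
&\le\E\prod_{r=1}^M\exp\Big(-\frac sM\sum_{e\in A_r}x_e\Big)
\le\prod_{r=1}^M\Big\{\E\exp\Big(-s\sum_{e\in A_r}x_e\Big)\Big\}^{1/M}\\
&=\prod_{e\in A}\big\{\E\exp(-sx_e)\big\}^{1/M}
\le\exp\Big(\frac{s^2t-s\mu}{M}\Big)=\exp\Big(-\frac{\mu^2}{4Mt}\Big).
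\end{align*}
This is \eqref{eq:one}.

The rankings with $\tau_m(\ppi,\ppi^*)>4M(\log n!+u)$ form a nonrandom set of size at most $n!$. By \eqref{eq:one}, each of them satisfies $L(\ppi)\ge L(\ppi^*)$ with probability at most $e^{-u}/n!$. A union bound gives \eqref{eq:all}. The last assertion follows because $L(\widehat\ppi)\ge L(\ppi^*)$ and $\log n!+u\le(1+u)\,n\log n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We apply Le Cam's two-point method to each pair of items and add the results, in the manner of Assouad's lemma; see \cite[Chapter~2]{Tsybakov}. We use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, which relates total variation distance to Kullback--Leibler divergence.

Let $\sigma=\{2(1+d)\}^{-1/2}$. In the model indexed by $\ppi\in S_n$, the scores $y_{ik}\sim N(\sigma\pi_i/n,1)$ are independent of each other and of the design. Assumption~\ref{ass} then holds with $\ppi^*=\ppi$. Put $\Delta_{ij}(\ppi)=\sigma|\pi_i-\pi_j|/n\le\sigma\le1$. With $\Phi$ the standard normal distribution function, the gap of a comparison $e=(i,j,k)$ is
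\begin{equation}\label{eq:gap}
q_e=2\Phi\big(\Delta_{ij}(\ppi)/\sqrt2\big)-1\ge\Delta_{ij}(\ppi)/2.
\end{equation}
The inequality holds because $v\mapsto2\Phi(v/\sqrt2)-1$ is concave on $[0,1]$, vanishes at $0$ and exceeds $0.52$ at $1$.

Fix $i<j$ and $k$ with $w_{ijk}:=\Pr(i,j\in\C_k)>0$. Let $\rho_{ijk}(\ppi)$ be the probability in model $\ppi$ that $\check\ppi$ misorders $i$ and $j$, conditional on $i,j\in\C_k$. Let $\ppi'$ be $\ppi$ with its $i$th and $j$th entries exchanged, and let $N_i$ be the number of raters of item $i$. Given the design, the scores in models $\ppi$ and $\ppi'$ have divergence $(N_i+N_j)\Delta_{ij}(\ppi)^2/2$, and hence total variation distance at most $\sigma\sqrt{N_i+N_j}/2$. Any ordering of $i$ and $j$ is wrong in exactly one of the two models. Therefore
\[
\rho_{ijk}(\ppi)+\rho_{ijk}(\ppi')\ge1-\frac\sigma2\,\E\Big(\sqrt{N_i+N_j}\;\Big|\;i,j\in\C_k\Big)\ge\frac12.
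\]
The last step uses Jensen's inequality and $\E(N_i+N_j\mid i,j\in\C_k)\le2(1+d)=\sigma^{-2}$, which holds because the sets $\C_1,\dots,\C_p$ are independent.

The map $\ppi\mapsto\ppi'$ is an involution of $S_n$ that preserves $\Delta_{ij}$, and the average of $|\pi_i-\pi_j|$ over $S_n$ is $(n+1)/3$. So the average of $\Delta_{ij}(\ppi)\rho_{ijk}(\ppi)$ over $S_n$ is at least $\sigma/12$. By \eqref{eq:gap}, in model $\ppi$ we have
\[
\E\mu(\check\ppi)\ge\frac12\sum_{i<j,\,k:\ w_{ijk}>0}w_{ijk}\,\Delta_{ij}(\ppi)\,\rho_{ijk}(\ppi).
\]
The weights $w_{ijk}$ sum to $T$, so some model has $\E\mu(\check\ppi)\ge\sigma T/24$. In that model, $t(\check\ppi)\le T$ and Jensen's inequality give
\[
\E\,\tau_m(\check\ppi,\ppi^*)\ge\frac{\{\E\mu(\check\ppi)\}^2}{T}\ge\frac{\sigma^2T}{576}=\frac{T}{1152\,(1+d)}.\qedhere
\]
\end{proof}

\end{document}
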